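# Sharp limits of fixed-gain distributed observers for a receding target with bearing measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving target modelled as a chain of $M\ge2$ integrators escapes to infinity. The spatial excitation condition under which Jacinto et al. (2026) prove convergence of their consensus-based observer then forces some agent to travel a distance proportional to the target range $R(t)$. This paper shows that the distance really needed is of order $R(t)/\sqrt t$, for noise-free bearings and agent trajectories prescribed as functions of time. Below a small multiple of this distance, generic position errors are unbounded for every rotation-invariant linear fixed-gain observer that is stable on the modes visible to parallel bearings. Within a large multiple, there are agent motions, tailored to the target and the gains, under which the consensus-based observer converges at any prescribed polynomial rate. For a constant-velocity target and agents in a bounded region, the least possible error growth in this class is exactly $t^{1-1/M}$. Exact growth rates are also derived for the consensus-based observer on static and uniformly expanding formations. When continued in time without noise, its published constant-velocity and constant-acceleration scenarios generically diverge like $t^{1/2}$ and $t^2$.

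## 1. Introduction

A bearing carries no range information, so any observer that locates a target from bearings needs parallax. For one agent, parallax comes from relative motion and is expressed by Persistence of Excitation (PE) (Batista et al., 2013; Hamel and Samson, 2016). For several agents, it can come from the shape of the formation and is expressed by a spatial excitation condition (Hyeon et al., 2024). Under the latter condition, Jacinto et al. (2026) prove uniform global exponential stability of a fixed-gain distributed observer for targets modelled by any number $M$ of integrators.

That hypothesis is demanding for that model. A chain of integrators follows a polynomial trajectory, so it leaves every bounded region unless it is at rest. If the agents do not keep up, their bearings become parallel. We ask how far the agents may fall behind, and what happens when they fall further.

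Fading excitation is well understood for first-order gradient flows, which correspond to $M=1$. Their errors never grow, and convergence is governed by the divergence of a series of excitation levels (Barabanov and Ortega, 2017; Chitour et al., 2021, Theorem 1.5). Those arguments rely on the error norm being non-increasing, which fails for $M\ge2$. Recent work on bearing-based formations uses time-varying gains to decouple the convergence rate from the excitation level, but still assumes PE (Bouazza et al., 2026). The closest antecedent of our lower bound is the classical fact that $\ddot f+u(t)f=0$ has an unbounded solution when $u$ decreases to zero (Hartman, 1964, Chapter XIV). We are not aware of matching bounds for higher-order bearing observers with vanishing parallax.

The main contribution is such a pair of bounds. Theorem 1 bounds the error growth from below for a class of linear fixed-gain observers that allows any state dimension, graph and linear exchange of data. It assumes stability of the modes that parallel bearings can see. Its sharp form also assumes rotation invariance, and a weaker form does not. Theorem 2 shows that the observer of Jacinto et al., with any gains meeting that stability assumption, attains the sharp form along suitable agent motions. Together, they replace the travel requirement of order $R(t)$ by one of order $R(t)/\sqrt t$, at the price of polynomial instead of exponential convergence.

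The attaining motions oscillate, in the spirit of vibrational control (Meerkov, 1980). They depend on the target trajectory, so they establish sharpness and are not a guidance law. Simply spreading the agents is no substitute: for $M\ge3$, Theorem 3 shows that the same observer diverges faster than any polynomial when a formation expands like a sublinear power of time and the target has constant velocity.

Sections 2 and 3 give the background and the model. Section 4 proves the lower bounds and Section 5 proves their sharpness. Section 6 treats practical examples and Section 7 concludes. The auxiliary lemmas are proved in the appendices.

## 2. Notation and theoretical background

Throughout, $M\ge2$ and $t\ge1$, and asymptotic notation refers to $t\to\infty$. The canonical basis of $\mathbb R^M$ is $e_1,\dots,e_M$, and
$$J=\sum_{m<M}e_me_{m+1}^\top,\qquad D_h=\operatorname{diag}(1,h,\dots,h^{M-1}).$$
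For a unit vector $b\in\mathbb R^3$, let $\Pi_b=I_3-bb^\top$. A property holds for *generic* initial errors if it holds outside a finite union of proper linear subspaces.

### 2.1 Asymptotic integration

**Lemma 1** (Levinson and Perron; see Coppel, 1965, Chapter IV). *Consider $d\eta/d\tau=(A+E(\tau))\eta$, where $A$ has distinct eigenvalues $\lambda$ with eigenvectors $v_\lambda$.*

*(i) If $E$ is integrable, there is a fundamental system of solutions $e^{\lambda\tau}(v_\lambda+o(1))$.*

*(ii) If $E\to0$, then $\tau^{-1}\log\|\eta(\tau)\|$ converges to some $\operatorname{Re}\lambda$ for each nonzero solution, and the largest real part occurs.*

We will apply part (i) to
$$\dot x=\big(J-e_Md(t)^\top+O(t^{-a})\big)x,\qquad d_m(t)=c_mt^{m-1-M},\quad a>M.\tag{1}$$
Without the $O$-term, this is an Euler equation in companion form. Its exponents $r_1,\dots,r_M$ can be assigned any real values through the constants $c_m$, and their sum is $M(M-1)/2-c_M$. The substitution $\tau=\log t$, $\eta=D_tx$ makes the Euler part constant and the $O$-term integrable. Hence, for distinct real exponents with maximum $r$, all solutions of (1) are $O(t^r)$, and one has $x_1\sim t^r$.

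### 2.2 Matrix semigroups

Let $\mathsf G=\mathrm{SL}(M,\mathbb R)$ for odd $M$. For even $M$, let $\mathsf G$ be the real symplectic group of the form $\sum_m(-1)^me_me_{M+1-m}^\top$.

**Lemma 2.** *(i) The matrices $J$ and $e_Me_1^\top$ generate the Lie algebra of $\mathsf G$.*

*(ii) A subsemigroup of $\mathsf G$ that has nonempty interior and acts transitively on $\mathbb{RP}^{M-1}$ equals $\mathsf G$.*

Part (i) is immediate for $M=2$, and is Proposition 2.5 of Detinko and de Graaf (2020) otherwise. Part (ii) is a case of a theorem of San Martin and Tonelli (1995): in a connected noncompact simple Lie group with finite centre, no proper subsemigroup with interior points is transitive on a flag manifold.

## 3. System model and problem formulation

The target state $x_{\mathrm T}\in\mathbb R^{3M}$ obeys $\dot x_{\mathrm T}=(J\otimes I_3)x_{\mathrm T}$, and its first block is the position $p_{\mathrm T}$. Agent $i\in\{1,\dots,N\}$ follows a continuous trajectory $p_i(t)\ne p_{\mathrm T}(t)$ that does not depend on the estimates. It measures $b_i=(p_{\mathrm T}-p_i)/\|p_{\mathrm T}-p_i\|$. Define
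$$R(t)=\|p_{\mathrm T}(t)\|,\qquad \rho(t)=\max_i\|p_i(t)\|.$$
Since $\Pi_{b_i}p_{\mathrm T}=\Pi_{b_i}p_i$, we have
$$p_{\mathrm T}^\top\Big(\frac1N\sum_i\Pi_{b_i}\Big)p_{\mathrm T}\le\rho^2.\tag{2}$$
The spatial excitation condition $\frac1N\sum_i\Pi_{b_i}\succeq\sigma I_3$ therefore requires $\rho\ge\sqrt\sigma R$.

A moving target has a limit direction $n$, with $p_{\mathrm T}/R=n+O(1/t)$. Consequently,
$$\varepsilon(t):=\max_i\|b_i(t)-n\|\le2\rho(t)/R(t)+O(1/t).\tag{3}$$

**Definition 1.** A *fixed-gain observer* is a system
$$\dot{\hat z}=A\hat z+\sum_iG_i\Pi_{b_i}(p_i-\hat p_i),\qquad \hat p_i=C_i\hat z,$$
with constant matrices, for which some matrix $\Gamma$ satisfies $A\Gamma=\Gamma(J\otimes I_3)$ and $C_i\Gamma=e_1^\top\otimes I_3$ for all $i$. It is *rotation-invariant* if $A$, $G_i$, $C_i$ and $\Gamma$ all have the form $(\cdot)\otimes I_3$.

The vector $\hat z$ collects the states of all agents, and $\Gamma x_{\mathrm T}$ is its value when all estimates are exact. The definition permits directed graphs, unequal gains, auxiliary filters, and the exchange of full states or innovations. The error $z=\Gamma x_{\mathrm T}-\hat z$ satisfies
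$$\dot z=\Big(A-\sum_iG_i\Pi_{b_i}C_i\Big)z,\qquad \tilde p_i:=p_{\mathrm T}-\hat p_i=C_iz.\tag{4}$$

When all bearings equal $n$, the matrix in (4) is $A_n=A-\sum_iG_i\Pi_nC_i$. It acts as $J$ on the $M$-dimensional subspace $\{\Gamma(x\otimes n):x\in\mathbb R^M\}$, which consists of the common range errors. No gain can move these $M$ zero eigenvalues.

**Assumption 1.** The remaining eigenvalues of $A_n$ have negative real part.

For a connected undirected graph with Laplacian $L$, the observer of Jacinto et al. (2026) has the error dynamics
$$\dot z=\big(J\otimes I_{3N}-K\otimes\Phi(t)\big)z,\qquad \Phi=\operatorname{diag}(\Pi_{b_1},\dots,\Pi_{b_N})+\alpha L\otimes I_3,\tag{5}$$
where $K=ke_1^\top$, $k\in\mathbb R^M$ and $\alpha>0$. This is a rotation-invariant fixed-gain observer.

Let $\chi(s)=k_1s^{M-1}+\dots+k_M$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$. For (5), Assumption 1 says that $s^M+\lambda\chi(s)$ is Hurwitz for $\lambda=1+\alpha\lambda_l$, $l\ge1$, and for $\lambda=\alpha\lambda_l$, $l\ge2$. In particular, all $k_m$ are positive. Every design certified by Corollary 1 of Jacinto et al. satisfies the assumption, because these values of $\lambda$ exceed the threshold $\mu$ of their Theorem 1.

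**Definition 2.** The errors *grow at least like $t^r$* if, for generic initial errors, $\limsup t^{-r}\|\tilde p_i(t)\|>0$ for every agent $i$.

The initial errors with $\tilde p_i=o(t^r)$ form a subspace, so one solution suffices to verify this property. The problem is to find the least growth compatible with a given decay of $\varepsilon$.

## 4. Lower bounds for fixed-gain observers

### 4.1 Reduction to the range error

The first tool is a standard Riccati decoupling, with a decay estimate.

**Lemma 3.** *Let $F$ be Hurwitz, and consider*
$$\dot x=(J+E_{11})x+E_{12}y,\qquad \dot y=E_{21}x+(F+E_{22})y,\tag{6}$$
*where the $E_{lm}(t)$ are continuous and tend to zero, and $E_{21}=O(t^{-a})$ with $a>0$. For large $t$, there is a matrix $H(t)$ with*
$$\limsup t^a\|H\|\le C_F\limsup t^a\|E_{21}\|,$$
*where $C_F$ depends only on $F$ and $M$, such that $(x,Hx)$ solves (6) whenever*
$$\dot x=(J+B(t))x,\qquad B=E_{11}+E_{12}H.\tag{7}$$
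*Every solution of (6) differs from one of these by an exponentially decaying term.*

**PROOF.** See Appendix A.

The second tool shows that if (7) does not contract volumes enough, its first coordinate must grow.

**Lemma 4.** *Let $B=O(t^{-a})$ in (7), with $0<a\le M$, and put $h=t^{-a/M}$.*

*(i) There is $c>0$ such that, for every large $t$ and every solution, some $s\in[t,t+1/h]\subset[t,2t]$ satisfies*
$$|x_1(s)|\ge c\max\{\|D_h^{-1}x(t)\|,\ \|x(s)\|\}.$$

*(ii) If a fundamental matrix $X$ satisfies $\limsup t^\nu|\det X(t)|>0$, then some solution satisfies*
$$\limsup t^{-r}\|D_h^{-1}x(t)\|>0,\qquad r=\frac{a(M-1)}{2M}-\frac\nu M.$$

**PROOF.** See Appendix B.

### 4.2 Growth of the position errors

For $\beta>1/2$, define
$$r_M(\beta)=\begin{cases}\beta(1-1/M),&\beta\le M/2,\\ M-1,&\beta>M/2.\end{cases}$$
The value $M-1$ is the growth exponent of an observer that uses no measurements.

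**Theorem 1.** *Consider a fixed-gain observer under Assumption 1.*

*(i) If it is rotation-invariant, there is a constant $C_0$, depending only on the observer, with the following property. Whenever $\ell=\limsup t\,\varepsilon(t)^2$ is finite, the errors grow at least like $t^r$ for every $r<\frac{M-1}{2M}-C_0\ell$.*

*(ii) If it is rotation-invariant and $\varepsilon=O(t^{-\beta})$ with $\beta>1/2$, the errors grow at least like $t^{r_M(\beta)}$.*

*(iii) Without rotation invariance, fix agent trajectories with $\rho=o(\sqrt t)$ and a velocity $v=\|v\|n\ne0$. For at least one of the two targets $p_{\mathrm T}=\pm vt$, the errors grow at least like $t^r$ for every $r<\frac{M-1}{4M}$.*

**PROOF.** Write $z$ as $\Gamma(x\otimes n)$ plus a vector of the stable subspace of $A_n$, with coordinates $y$. Then (4) takes the form (6). Each $E_{lm}$ is linear in the differences $\Pi_{b_i}-\Pi_n$, and hence is $O(\varepsilon)$. Along the solutions $(x,Hx)$ of Lemma 3,
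$$\tilde p_i=x_1n+o(\|x\|).\tag{8}$$
At the times provided by Lemma 4(i), the first term of (8) dominates. Any exponent obtained from Lemma 4(ii) is therefore a lower bound on the growth of every $\tilde p_i$.

Suppose the observer is rotation-invariant, and write $G_i=G_i^0\otimes I_3$. The vectors whose three-dimensional blocks are all orthogonal to $n$ form an $A_n$-invariant subspace. It contains no nonzero common range error, so by Assumption 1 it lies in the stable subspace.

The perturbation of $A_n$ in (4) maps $\Gamma(x\otimes n)$ to $-x_1\sum_iG_i^0\otimes\Pi_{b_i}n$. By the preceding paragraph, only the components of $\Pi_{b_i}n$ along $n$ contribute to $E_{11}$. These satisfy
$$n^\top\Pi_{b_i}n=\|\Pi_{b_i}(n-b_i)\|^2\le\varepsilon^2.$$
Thus $E_{11}=O(\varepsilon^2)$. If $\varepsilon=O(t^{-\beta})$, Lemma 3 now gives
$$\limsup t^{2\beta}\|B\|\le C_0\limsup t^{2\beta}\varepsilon^2.$$
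By rotation invariance, $C_0$ does not depend on $n$. Since $\operatorname{tr}J=0$, Liouville's formula reads
$$\frac d{dt}\log|\det X|=\operatorname{tr}B.$$

For (i), Lemma 4 applies with $a=1$ and any $\nu>MC_0\ell$.

For (ii), $\operatorname{tr}B$ is integrable. If $\beta\le M/2$, Lemma 4 applies with $a=2\beta$ and $\nu=0$. If $\beta>M/2$, then (7) has the form (1) with $d=0$ and exponents $0,\dots,M-1$. Some solution then has $x_1\sim t^{M-1}$ and $x=O(t^{M-1})$, and (8) gives the claim.

For (iii), use the same coordinates for both targets, which is possible because $\Pi_{-n}=\Pi_n$. The bearings $b_i^\pm$ are parallel to $n\mp p_i/(\|v\|t)$, so the first-order variations of their projections cancel:
$$\Pi_{b_i^+}+\Pi_{b_i^-}-2\Pi_n=O(\rho^2/t^2)=o(1/t).$$
All $E_{lm}^\pm$ and $H^\pm$ are $o(t^{-1/2})$. It follows that $B^\pm=O(t^{-1/2})$ and $B^++B^-=o(1/t)$, whence
$$\log|\det X^+|+\log|\det X^-|=o(\log t).$$
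For one of the two signs, $|\det X^\pm|\ge t^{-o(1)}$ along an unbounded sequence of times. Lemma 4 applies to it with $a=1/2$ and any $\nu>0$. ∎

## 5. Agent motions that attain the bounds

We now consider (5) with all agents on one line through the target, so that they share a bearing $b(t)$. Small oscillations of this line can assign the range error dynamics to high accuracy.

**Lemma 5.** *Under Assumption 1, there is $\delta>0$, depending only on $k$, with the following property. Let $\beta\ge1/2$, $0<\gamma\le1$, $C>0$ and $d(t)=Ct^{-2\beta}e_M+d^0(t)$, where $d^0$ is smooth and*
$$\limsup t^{2\beta}\|d^0\|<\delta C,\qquad \partial_t^l d^0=O(t^{-2\beta-l\gamma})\quad(l\ge0).$$
*Then there is a smooth bearing $b(t)=n+O(t^{-\beta})$ such that, with all $b_i=b$, every solution of (5) is $O(\|\zeta(t)\|)$, up to an exponentially decaying term, for some solution of a fixed system*
$$\dot\zeta=\big(J-e_Md(t)^\top+O(t^{-M-1})\big)\zeta.\tag{9}$$

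**PROOF.** See Appendix C.

Lemma 4(ii) compares the longest column of a matrix with its determinant. To attain that bound, all rescaled solutions must grow at the same rate. The next lemma achieves this.

**Lemma 6.** *For $0<\gamma\le1$, there is a smooth scalar function $u$, with $u^{(l)}=O(t^{-(M+l)\gamma})$ for all $l\ge0$, such that $\dot\zeta=(J-ue_Me_1^\top)\zeta$ has a fundamental matrix*
$$Y(t)=t^{\gamma(M-1)/2}D_{t^{-\gamma}}Z(t)$$
*with $Z$ and $Z^{-1}$ bounded.*

**PROOF.** See Appendix D.

**Theorem 2.** *Consider the observer (5) under Assumption 1.*

*(i) For every $r>0$, there are smooth bearings with $\varepsilon=O(t^{-1/2})$ for which every solution is $O(t^{-r})$.*

*(ii) For every $\beta>1/2$, there are smooth bearings with $\varepsilon=O(t^{-\beta})$ for which every solution is $O(t^{r_M(\beta)})$.*

**PROOF.** For (i), choose $d$ as in (1), with exponents $-r,-r-1,\dots,-r-M+1$. Their sum is negative, so $c_M>0$. The other entries of $d$ are $O(t^{-2})$. Lemma 5 therefore applies with $\beta=1/2$, $\gamma=1$ and $C=c_M$. System (9) has the form (1), and all its solutions are $O(t^{-r})$.

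For (ii) with $\beta>M/2$, take $b_i=n$. Otherwise, put $\gamma=2\beta/M$ and take $u$ and $Y$ from Lemma 6. Apply Lemma 5 with $d^0=ue_1$ and $C$ large. In (9), substitute $\zeta=Y\xi$ to obtain
$$\dot\xi=Y^{-1}\big(-Ct^{-2\beta}e_Me_M^\top+O(t^{-M-1})\big)Y\xi.$$
Conjugation by $D_{t^{-\gamma}}$ fixes $e_Me_M^\top$, and enlarges any matrix by a factor of at most $t^{M-1}$. The coefficient matrix is thus $O(t^{-2\beta}+t^{-2})$, which is integrable. Hence $\xi$ is bounded, and $\zeta=O(t^{\gamma(M-1)/2})=O(t^{r_M(\beta)})$. ∎

The two theorems translate into statements about distances.

**Corollary 1.** *Let the target be moving, and let Assumption 1 hold.*

*(i) For each rotation-invariant fixed-gain observer, there is $c>0$ such that generic position errors are unbounded whenever $\rho(t)\le cR(t)/\sqrt t$ for all large $t$.*

*(ii) For the observer (5) and each $r>0$, there are agent trajectories with $\rho=O(R(t)/\sqrt t)$ for which all errors are $O(t^{-r})$.*

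*(iii) If the target has constant velocity and the agents are bounded, the errors of every rotation-invariant fixed-gain observer grow at least like $t^{1-1/M}$. For (5), some bounded agent trajectories make all errors $O(t^{1-1/M})$.*

**PROOF.** The lower bounds follow from (3) and Theorem 1, with $\ell\le4c^2$ in (i) and $\beta=1$ in (iii).

For the upper bounds, take the common bearing $b$ constructed in Theorem 2, with $\beta=1/2$ or $\beta=1$, and place agent $i$ at $p_i=p_{\mathrm T}-(R+i)b$. Then $b_i=b$ and
$$\rho\le\|p_{\mathrm T}-Rb\|+N=O(Rt^{-\beta}),$$
because $R$ grows at least linearly. In (iii), $Rt^{-1}$ is bounded. ∎

## 6. Practical examples

### 6.1 Static and uniformly expanding formations

Let $p_{\mathrm T}=p_0+vt$ with $v=\|v\|n\ne0$, and let $p_i=t^{1-\beta}q_i$ with $0<\beta\le1$. The formation is static when $\beta=1$. Stack the vectors $q_i$ into $q$, and define
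$$\kappa=\frac{q^\top(W\otimes\Pi_n)q}{N\|v\|^2},\qquad W=I_N-(I_N+\alpha L)^{-1}.$$
This number is positive unless the $q_i$ lie on one line parallel to $v$.

**Theorem 3.** *Consider (5) under Assumption 1, with these trajectories and $\kappa>0$. For generic initial errors, the following hold for every agent.*

*(i) If $M=2$, $\beta=1$ and $k_2\kappa\ne1/4$, then $0<\limsup t^{-r}\|\tilde p_i\|<\infty$ with $r=\frac12+\operatorname{Re}\sqrt{\frac14-k_2\kappa}$.*

*(ii) If $M=2$ and $\beta=1/2$, the same holds with $r=\frac14-\frac12k_1\kappa$. In particular, the errors converge to zero exactly when $k_1\kappa>1/2$.*

*(iii) If $M\ge3$, then*
$$\limsup\frac{\log\|\tilde p_i(t)\|}{t^{1-2\beta/M}}=\frac{M(k_M\kappa)^{1/M}\cos(\pi/M)}{M-2\beta}>0.$$

**PROOF.** We first consider any bearings with $b_i\to n$ and $\dot b_i=O(t^{-a})$, $a>0$. The limit $\Phi_\infty$ of $\Phi$ has a simple zero eigenvalue, with eigenvector $\psi=\mathbf 1\otimes n/\sqrt N$. Near $\Phi_\infty$, choose an orthogonal matrix $Q$, depending smoothly on $\Phi$, whose first column is an eigenvector for $\phi=\lambda_{\min}(\Phi)$ and tends to $\psi$.

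Then $Q^\top\Phi Q$ is block diagonal, and $Q^\top\dot Q=O(t^{-a})$ is skew-symmetric. In this moving frame, (5) has the form (6), with $E_{11}=-\phi K$ and $E_{12},E_{21}=O(t^{-a})$. Lemma 3 gives
$$\dot x=\big(J-\phi(t)K+O(t^{-2a})\big)x,\qquad \tilde p_i=x_1n/\sqrt N+o(\|x\|).\tag{10}$$

To compute $\phi$, stack the vectors $\Pi_nb_i$ into $\vartheta$. We have
$$\psi^\top\Phi\psi=\|\vartheta\|^2/N,\qquad \Phi\psi=-\vartheta/\sqrt N+O(\|\vartheta\|^2).$$
On vectors with blocks orthogonal to $n$, the matrix $\Phi_\infty$ acts as $(I_N+\alpha L)\otimes I_3$. A Schur complement therefore yields
$$\phi=\vartheta^\top(W\otimes I_3)\vartheta/N+O(\|\vartheta\|^3).$$
For the trajectories of the theorem, $a=1+\beta$ and
$$\vartheta_i=\Pi_n(t^{-1}p_0-t^{-\beta}q_i)/\|v\|+O(t^{-2\beta}).$$
Since $W\mathbf 1=0$, we obtain $\phi=\kappa t^{-2\beta}+O(t^{-3\beta})$. By (10) and Lemma 4(i), it remains to find the growth of $\eta=D_h^{-1}x$ for a function $h$ comparable to $t^{-2\beta/M}$.

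For (i), take $h=1/t$ and $\tau=\log t$. Then
$$\frac{d\eta}{d\tau}=\left(\begin{bmatrix}0&1\\-k_2\kappa&1\end{bmatrix}+O(e^{-\tau})\right)\eta,$$
and Lemma 1(i) applies.

For (ii), take $h=\sqrt{k_2\phi}$. The function $\phi$ is analytic in $t^{-1/2}$, so $\dot h/h=-1/(2t)+O(t^{-3/2})$. Hence
$$\dot\eta=\left(\begin{bmatrix}-k_1\kappa/t&h\\-h&1/(2t)\end{bmatrix}+O(t^{-3/2})\right)\eta.$$
The function $\mathcal V=\|\eta\|^2-(k_1\kappa+\frac12)\eta_1\eta_2/(th)$ is asymptotic to $\|\eta\|^2$. It satisfies
$$\dot{\mathcal V}=\big((\tfrac12-k_1\kappa)/t+O(t^{-3/2})\big)\mathcal V,$$
and integration gives the claim.

For (iii), take $h=t^{-2\beta/M}$ and $\tau=\frac M{M-2\beta}t^{1-2\beta/M}$. Since $\dot h/h^2\to0$,
$$d\eta/d\tau=(J-k_M\kappa e_Me_1^\top+o(1))\eta.$$
The limit eigenvalues are the $M$-th roots of $-k_M\kappa$. Lemma 1(ii) gives the claim, because the times in Lemma 4(i) now satisfy $s/t\to1$. ∎

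### 6.2 The published scenarios

The first two simulations of Jacinto et al. (2026) use four static agents at $(\pm10,\pm10,2)$, with gains that satisfy Assumption 1. We continue them for all time, without noise.

*Constant velocity ($M=2$).* Here $v=(0,0.5,0)$ and $k_2=3.5$, and the design imposes $\alpha\lambda_2>9.3$. The nonzero eigenvalues of $W$ lie between $9.3/10.3$ and $1$, so $361<\kappa<400$. By Theorem 3(i), generic position errors have an envelope of order $t^{1/2}$.

*Constant acceleration ($M=3$).* The bearings are analytic in $1/t$, so (10) holds with $a=2$. Testing $\Phi$ on $\mathbf 1\otimes p_{\mathrm T}$ and using (2) gives $0\le\phi\le\rho^2/R^2=O(t^{-4})$. Thus (10) has the form (1) with $d=0$, and generic position errors are of order $t^2$. This is the order of the target range itself.

These conclusions are compatible with the theorems and plots of that paper, which concern the period during which the formation is spatially exciting. That period can make the coefficient of the growing term very small. However, a generic error introduced at any later instant grows with the same exponent.

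## 7. Conclusion

For rotation-invariant fixed-gain observers under Assumption 1, tracking a moving chain-of-integrators target requires agent excursions of order $R(t)/\sqrt t$. This order suffices for the observer of Jacinto et al. along suitable motions. When the bearings align like $t^{-\beta}$ with $\beta>1/2$, the least error exponent is $r_M(\beta)$, and no additional states or linear communication can lower it.

The constants on the two sides of the threshold were not matched, except for the formations in Theorem 3(ii). The lower bounds do not cover time-varying gains, or agent motions driven by the estimates. It remains open whether a feedback law that is robust to noise can operate at the threshold.

## Appendix A. Proof of Lemma 3

Define $H$ by $H(t_1)=0$ and
$$\dot H=FH-HJ+E_{21}+(E_{22}H-HE_{11}-HE_{12}H).$$
The map $H\mapsto FH-HJ$ is Hurwitz. Choose an inner product, with norm $|\cdot|$, for which $\langle H,FH-HJ\rangle\le-2c|H|^2$ with $c>0$.

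For large $t_1$, the term in parentheses has norm at most $c|H|$ while $|H|\le1$. During that time,
$$|H(t)|\le\int_{t_1}^te^{-c(t-s)}|E_{21}(s)|\,ds.$$
The right side stays below $1$ if $t_1$ is large. Hence $H$ exists for all $t\ge t_1$ and obeys the stated bound.

The variable $w=y-Hx$ satisfies $\dot w=(F+E_{22}-HE_{12})w$. Thus $w=0$ is invariant, and every $w$ decays exponentially. Moreover, $\dot x=(J+B)x+E_{12}w$.

Since $J$ is nilpotent and $B\to0$, a fundamental matrix of (7) satisfies $\|X(t)X(s)^{-1}\|=O(e^{c'|t-s|})$ for every $c'>0$. Therefore
$$x(t)+\int_t^\infty X(t)X(s)^{-1}E_{12}(s)w(s)\,ds$$
is well defined, solves (7), and differs from $x$ by an exponentially decaying term. ∎

## Appendix B. Proof of Lemma 4

(i) Fix $t$, and put $\eta(\tau)=D_h^{-1}x(t+\tau/h)$ for $\tau\in[0,1]$. In these variables, the entry $B_{lm}$ becomes $h^{m-l-1}B_{lm}=O(h^{M+m-l-1})$. This is $O(h)$ except when $(l,m)=(M,1)$. Hence
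$$\eta'=\big(J+f(\tau)e_Me_1^\top+O(h)\big)\eta,$$
with $f$ bounded uniformly in $t$. By Grönwall's inequality,
$$\|x(t+\tau/h)\|\le\|\eta(\tau)\|\le C\|\eta(0)\|.$$
Variation of constants gives
$$\max_{[0,1]}|e_1^\top e^{J\tau}\eta(0)|\le C\max_{[0,1]}|\eta_1|+Ch\|\eta(0)\|.$$
The left side is a norm of $\eta(0)$, so the last term can be absorbed for large $t$. Thus $\max|\eta_1|\ge c\|\eta(0)\|$, which proves (i).

(ii) We have $|\det(D_h^{-1}X)|=t^{a(M-1)/2}|\det X|$, and this is at least $ct^{Mr}$ along an unbounded sequence. By Hadamard's inequality, some column of $D_h^{-1}X$ has norm at least $c^{1/M}t^r$ at each of those times. One column does so infinitely often. ∎

## Appendix C. Proof of Lemma 5

**Step 1: a planar system.** Take a unit vector $n'\perp n$ and put $b=n\cos\theta+n'\sin\theta$, where $\theta(t)\to0$. Diagonalising $L$ decouples (5). The modes with $\lambda_l>0$ have matrices that converge to Hurwitz limits, so they decay exponentially. The same holds for the component of the consensus mode orthogonal to $n$ and $n'$.

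With $F=J-K$, which is Hurwitz, the remaining components obey
$$\begin{aligned}\dot x&=(J-\sin^2\theta\,K)x+\sin\theta\cos\theta\,Ky,\\ \dot y&=\sin\theta\cos\theta\,Kx+(F+\sin^2\theta\,K)y.\end{aligned}\tag{11}$$
Put $c(t)^\top=d(t)^\top\chi(J)^{-1}$. Since $k=\chi(J)e_M$, the substitution $\xi=\chi(J)\zeta$ turns $J-kc^\top$ into $J-e_Md^\top$. It suffices to reduce (11) to $\dot\xi=(J-kc^\top+O(t^{-M-1}))\xi$. We work with large $t$ and extend $\theta$ smoothly afterwards.

**Step 2: choice of frequencies.** Define
$$S(s)=\frac{s^M}{s^M+\chi(s)}=1-e_1^\top(sI-F)^{-1}k,\qquad g(\omega)=\sum_{m=1}^M\frac{\operatorname{Re}S^{(m-1)}(\mathrm j\omega)}{(m-1)!}\,e_m.$$
We claim that $e_M$ is interior to the convex cone generated by the vectors $g(\omega)$ with $\omega$ positive and rational.

Otherwise, some $f\ne0$ satisfies $f_M\le0$ and $f^\top g(\omega)\ge0$ for all such $\omega$. Consider $P=\sum_mf_mS^{(m-1)}/(m-1)!$. This real rational function is bounded and analytic on the closed right half-plane. Its real part is nonnegative on the imaginary axis, and hence throughout the half-plane.

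Let $m$ be the largest index with $f_m\ne0$. Near zero,
$$P(s)\sim f_m\binom M{m-1}\frac{s^{M-m+1}}{k_M}.$$
A nonnegative real part on a right half-disc forces $m=M$ and $f_M>0$. This contradiction proves the claim.

There are therefore finitely many distinct positive rationals $\omega_l$ such that the vectors $g_l=g(\omega_l)$ span $\mathbb R^M$, and $e_M$ is a combination of them with strictly positive coefficients. Note that $e_M^\top\chi(J)^{-1}=e_M^\top/k_M$. If $\delta$ is small, a fixed right inverse of the matrix with columns $g_l$ lets us write
$$c(t)=\sum_lw_l(t)^2g_l,\tag{12}$$
where each $w_l^2$ is linear in $Ct^{-2\beta}$ and $d^0$, and each $w_l$ lies between two positive multiples of $t^{-\beta}$.

**Step 3: averaging operators.** Let $\mathcal O^a$ be the class of smooth functions $f(t,\varphi)$ that are periodic in $\varphi$, with a common period of the functions $\cos\omega_l\varphi$, and satisfy
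$$\partial_t^l\partial_\varphi^mf=O(t^{-a-l\gamma})\qquad(l,m\ge0).$$
Orders add under multiplication, and $\partial_t$ raises the order by $\gamma$. We have $w_l\in\mathcal O^\beta$ and $1/w_l\in\mathcal O^{-\beta}$. These functions will be evaluated at $\varphi=t$, so that $d/dt=\partial_t+\partial_\varphi$.

On matrix-valued functions, define
$$\mathcal L_1U=\partial_\varphi U+UJ-JU,\qquad \mathcal L_2V=\partial_\varphi V+VJ-FV.$$
The operator $\mathcal L_2$ is invertible on each $\mathcal O^a$, because $V\mapsto FV-VJ$ is Hurwitz. The operator $\mathcal L_1$ is invertible on functions with zero mean in $\varphi$, because it is $\partial_\varphi$ plus a commuting nilpotent operator.

The matrices that commute with $J$ are the polynomials in $J$. Writing $\langle\cdot\rangle$ for the mean in $\varphi$, it follows that $\mathcal L_1U=Z$ is solvable in $\mathcal O^a$, for $Z\in\mathcal O^a$, exactly when
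$$\operatorname{tr}(J^m\langle Z\rangle)=0,\qquad 0\le m<M.\tag{13}$$
The vectors $J^mk$ form a basis, since $k_M\ne0$. Thus any $Z$ can be made to satisfy (13) by adding $kf(t)^\top$, with $f$ linear in $\langle Z\rangle$. This is the usual normal form for perturbations of a Jordan block (Arnold, 1971).

Take $\theta=\sqrt2\sum_lw_l\cos\omega_l\varphi$, and let $\hat\theta$ have the same form with amplitudes $\hat w_l$. Direct substitution shows that
$$\mathcal L_2^{-1}(e^{\mathrm j\omega\varphi}K)=e^{\mathrm j\omega\varphi}\sum_{m=0}^{M-1}(-1)^m(\mathrm j\omega I-F)^{-m-1}KJ^m.$$
Consequently, $\mathcal B(\theta,\hat\theta):=\theta\hat\theta K-\theta K\mathcal L_2^{-1}(\hat\theta K)$ satisfies
$$\langle\mathcal B(\theta,\hat\theta)\rangle=k\sum_lw_l\hat w_lg_l^\top.\tag{14}$$

**Step 4: successive corrections.** Substitute $x=(I+U)\xi$, $y=V\xi$ and $\dot\xi=(J-kc^\top)\xi$ into (11). The left sides minus the right sides are $\mathcal R_1\xi$ and $\mathcal R_2\xi$, where
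$$\mathcal R_1=\mathcal L_1U-kc^\top+\theta^2K-\theta KV+\mathcal N_1,\qquad \mathcal R_2=\mathcal L_2V-\theta K+\mathcal N_2,$$
and
$$\begin{aligned}\mathcal N_1&=\partial_tU-Ukc^\top+(\sin^2\theta-\theta^2)K+\sin^2\theta\,KU-(\sin\theta\cos\theta-\theta)KV,\\ \mathcal N_2&=\partial_tV-Vkc^\top-\sin^2\theta\,KV-(\sin\theta\cos\theta-\theta)K-\sin\theta\cos\theta\,KU.\end{aligned}$$

Write $\mathcal X_m=\mathcal O^{2\beta+m\gamma}$ and $\mathcal Y_m=\mathcal O^{\beta+m\gamma}$, and suppose $U\in\mathcal X_0$ and $\theta,V\in\mathcal Y_0$. Since $\gamma\le2\beta$, we have $\mathcal N_1\in\mathcal X_1$ and $\mathcal N_2\in\mathcal Y_1$. Moreover, changing $U$ by an element of $\mathcal X_m$, and $\theta,V$ by elements of $\mathcal Y_m$, changes $\mathcal N_1$ by an element of $\mathcal X_{m+1}$ and $\mathcal N_2$ by an element of $\mathcal Y_{m+1}$.

We show by induction that $\mathcal R_1\in\mathcal X_m$ and $\mathcal R_2\in\mathcal Y_m$ can be achieved for every $m\ge1$. For $m=1$, take the amplitudes (12), put $V=\mathcal L_2^{-1}(\theta K)$, and solve $\mathcal L_1U=kc^\top-\mathcal B(\theta,\theta)$. The right side has zero mean by (14).

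For the induction step, add corrections $\hat w_l\in\mathcal Y_m$, $\hat U\in\mathcal X_m$ and
$$\hat V=\mathcal L_2^{-1}(\hat\theta K-\mathcal R_2)\in\mathcal Y_m.$$
The new $\mathcal R_2$ lies in $\mathcal Y_{m+1}$. Since $V-\mathcal L_2^{-1}(\theta K)\in\mathcal Y_1$, the new $\mathcal R_1$ equals $\mathcal L_1\hat U+Z$ modulo $\mathcal X_{m+1}$, where
$$Z=\mathcal R_1+\theta K\mathcal L_2^{-1}\mathcal R_2+\mathcal B(\theta,\hat\theta)+\mathcal B(\hat\theta,\theta).$$
The first two terms belong to $\mathcal X_m$ and do not depend on the corrections. By (14), the last two have mean $2k\sum_lw_l\hat w_lg_l^\top$.

The $g_l$ span $\mathbb R^M$ and $1/w_l\in\mathcal O^{-\beta}$, so we can choose $\hat w_l\in\mathcal Y_m$ to make $Z$ satisfy (13). We then solve $\mathcal L_1\hat U=-Z$. The corrected amplitudes remain comparable to $t^{-\beta}$, which completes the induction.

**Step 5: conclusion.** After finitely many corrections, both residuals are $O(t^{-M-1})$. The change of variables $x=(I+U)\xi$, $y=V\xi+\bar y$ tends to the identity. It puts (11) in the form (6), with
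$$E_{11}=-kc^\top+O(t^{-M-1}),\qquad E_{21}=O(t^{-M-1}),\qquad E_{12},E_{22}\to0.$$
Lemma 3 gives the required reduced system. ∎

## Appendix D. Proof of Lemma 6

Let $\mathsf S$ be the set of transition matrices of $\dot\zeta=(J-ue_Me_1^\top)\zeta$ over intervals $[0,T]$, with $T>0$ and $u\in C_c^\infty(0,T)$. Concatenation makes $\mathsf S$ a subsemigroup of $\mathsf G$. We first show that $\mathsf S=\mathsf G$.

By Lemma 2(i) and the accessibility theorem of Krener (1974), there are constants $u_1,\dots,u_{\dim\mathsf G}$ such that
$$(t_l)_l\mapsto\prod_l\exp\big(t_l(J-u_le_Me_1^\top)\big)$$
is a local diffeomorphism into $\mathsf G$ at some positive times. Smooth these piecewise constant controls and cut them off near the endpoints. On a small closed ball, this changes the map by a continuous and uniformly small amount. By the Brouwer degree, its image still contains an open set. Thus $\mathsf S$ has nonempty interior.

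Given two nonzero vectors of $\mathbb R^M$, take the polynomials of degree less than $M$ whose derivatives of orders $0,\dots,M-1$ equal those vectors at $0$ and at $1$, respectively. Each has no zero in a punctured neighbourhood of its endpoint. Join them by a smooth function $f$ that has either no zero in $(0,1)$, or a single zero near which it is affine. Then $u=-f^{(M)}/f$, extended by zero, belongs to $C_c^\infty(0,1)$ and steers the first vector to the second. By Lemma 2(ii), $\mathsf S=\mathsf G$.

The matrix $\Delta=2^{(M-1)/2}D_{1/2}$ belongs to $\mathsf G$. Choose controls $u_I$ and $u_\Delta$ with transition matrices $I$ and $\Delta$, and let $T$ be the sum of their durations. For either control $u_*$, its *copy at level $l$* is $2^{-lM}u_*(2^{-l}\,\cdot)$. The transition matrices of the copy are those of $u_*$, with time rescaled and conjugated by $\Delta^l$.

Start at level $0$, with $t_0=1$ and $Y(1)=I$. At level $l$, apply complete copies of $u_I$ until $t\ge2^{(l+1)/\gamma}$, using none if this already holds. Then apply one copy of $u_\Delta$, and begin level $l+1$ at the resulting time $t_{l+1}$. By induction,
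$$Y(t_l)=\Delta^l,\qquad 2^{l/\gamma}\le t_l\le2^{l/\gamma}+2^lT.$$
Since $\gamma\le1$, the quantities $2^l$ and $t^\gamma$ are comparable throughout level $l$. This gives the bounds on the derivatives of $u$. Finally, during level $l$, the matrix $\Delta^{-l}Y(t)$ is an intermediate transition matrix of $u_I$ or $u_\Delta$. It therefore stays in a fixed compact subset of $\mathsf G$, which gives the stated form of $Y$. ∎
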